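# Typical Dynamics of Learning Near a Many-Unit Overlap Singularity

Claude

*Autonomous unpublished manuscript*

We study gradient learning in a layered network in which $k$ hidden units jointly imitate one teacher unit. The overlap singularity then consists of global minima, and for $k=2$ the error decays like $t^{-2}$. We show that this law has probability zero as soon as two output weights have the sign of the teacher's weight and one has the opposite sign. For many units with balanced signs, a typical trajectory passes through a cascade of plateaus, although the singularity has no unstable part. The number of plateaus grows at least like a power of $k$, and the exponent of the final decay tends to 1. The results hold in every input dimension, for radial basis function networks and for multilayer perceptrons. An example shows that the last statement cannot be improved from high probability to probability one.

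## 1 Introduction

A layered network with more hidden units than it needs can represent its target in many ways. Spare units can be switched off, or several units can take the same position and share one output weight. The Fisher information matrix degenerates at such parameters, and gradient learning becomes slow near them (Fukumizu & Amari, 2000; Amari, Park, & Ozeki, 2006).

Wei, Zhang, Cousseau, Ozeki, and Amari (2008) described the trajectories near the overlap of two units. When the teacher is off the singularity, part of the singularity is unstable, and they derived two kinds of plateaus from this. When the teacher is on it, the whole singularity is stable, and they determined where the trajectories end (see also Cousseau, Ozeki, & Amari, 2008). Tsutsui (2020) analyzed the plateaus by center manifold theory.

Later work addressed the speed of learning in the second, redundant case. Richert, Worschech, and Rosenow (2021) found an error of order $t^{-2}$ for soft committee machines. Xu and Du (2023) proved the order $t^{-3}$ for rectified linear units. Wang, Charisopoulos, and Fazel (2026) established quartic growth of the loss for gaussian mixtures. In all three, the output weights are positive. For analytic units with weights of either sign, Zhang, Zhang, and Luo (2023) showed that generic convergence to an overlap is not exponential. In general, every slowly converging analytic gradient trajectory obeys a power law (Choi & Hung, 2024), but that theorem does not say which powers are likely.

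This letter asks what a *typical* trajectory does when many units overlap on the teacher. Does the two-unit law survive, and can a completely stable singularity produce plateaus? We write the error as $E(t)\asymp t^{-\alpha}$ and prove the following.

- For almost every trajectory, either $\alpha=2$ or $\alpha\le 3/2$, and the signs of the weights decide which (theorem 1).
- With many units of balanced signs, most starting points at distance of order $\varepsilon$ lead to successive plateaus of heights $\varepsilon^4,\varepsilon^6,\dots,\varepsilon^{2q}$, where $q$ can be a power of $k$ (theorem 2).
- In the same situation, $\alpha\le1+1/q$ except with probability $O(q^{5m+4}/k)$, where $m$ is the number of parameters inside a unit (theorem 3).
- The exceptional probability can be positive (theorem 4).

The mechanism is that a cloud of signed units can cancel its moments, one order after another, without shrinking.

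Several ideas are borrowed. Moment expansions are standard for mixtures (Chen, 1995). The effect of an indefinite quadratic term has a counterpart in asymmetric matrix factorization (Xiong, Ding, & Du, 2024). Section 4.2 combines the argument of lazy training (Chizat, Oyallon, & Bach, 2019) with a perturbed form of the path length bound for quadratics (Gupta, Balakrishnan, & Ramdas, 2021). The scales $\varepsilon^{2j}$ are those of kernel matrices in the flat limit (Barthelmé & Usevich, 2021). Lemma 1 adapts the control function of Kurdyka, Mostowski, and Parusiński (2000). Successive plateaus also occur when a network learns the polynomial components of its target in turn (Berthier, Montanari, & Zhou, 2023). Here the target is already nearly fitted.

Section 2 sets up the model. Section 3 treats almost every trajectory, and section 4 treats many units. Section 5 concludes.

## 2 Learning Paradigm in Redundant Networks

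**2.1 Two-Layer Networks.** The student and the teacher are

$$f(x,\theta)=g(x,s)+\sum_{i=1}^k w_i\phi(x,J_i),\qquad f_0(x)=g(x,s_0)+w_0\phi(x,v_0). \tag{2.1}$$

Here $k\ge2$, the $J_i$ lie in an open set $\Omega\subset\mathbb R^m$, and $g$ is the sum of the remaining units, if any. The teacher units have distinct parameters in $\Omega$ and nonzero output weights. With the norm of $L^2(p_0)$, where $p_0$ is the input density, the averaged learning equation is

$$\dot\theta=-\nabla E(\theta),\qquad E=\tfrac12\|f-f_0\|^2. \tag{2.2}$$

We write $\phi(J)=\phi(\cdot,J)$ and make two assumptions.

- **(A1)** The map $\phi:\Omega\to L^2(p_0)$ is real analytic.
- **(A2)** The partial derivatives of $\phi$ of all orders, including order zero, at distinct points of $\Omega$ are linearly independent.

Appendix B verifies them for gaussian radial basis function (RBF) networks of fixed width and for multilayer perceptrons (MLPs) without bias. The letters $c,C$ denote positive constants that may change between occurrences, and $\asymp$ means equality up to such factors.

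**2.2 Singular Region.** The overlap singularity is the affine space

$$\mathcal R_1^*=\Big\{\theta\ \Big|\ s=s_0,\ J_1=\dots=J_k=v_0,\ \sum w_i=w_0\Big\}.$$

Let $r$ be the distance from $\theta$ to $\mathcal R_1^*$. Fix $\theta^*\in\mathcal R_1^*$, with output weights $a=(a_1,\dots,a_k)$. We call $\theta^*$ *nonresonant* if no nonempty subfamily of the $a_i$ sums to zero. This excludes finitely many hyperplanes. For $k=2$ it excludes only the elimination singularities $a_1a_2=0$.

By (A2), at a zero of $E$ the units occupying any position other than a teacher's have total weight zero. Near a nonresonant point, the zeros of $E$ are therefore exactly the points of $\mathcal R_1^*$. By the Łojasiewicz inequality, a trajectory starting close enough to $\theta^*$ stays in any prescribed neighborhood and converges to a zero $\theta_\infty$ of $E$ (Absil & Kurdyka, 2006).

**2.3 Exponent of a Trajectory.** We use three facts about a nonconstant convergent trajectory of an analytic gradient flow.

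1. The direction of $\theta(t)-\theta_\infty$ converges (Kurdyka et al., 2000).
2. Either convergence is exponential, or $t^{(\alpha-1)/2}|\theta(t)-\theta_\infty|$ has a finite positive limit for some $\alpha>1$ (Choi & Hung, 2024, theorem 2.3 and remark 2.9). In the first case we put $\alpha=\infty$.
3. Near $\theta_\infty$ we have $|\theta-\theta_\infty|\,|\nabla E|\ge cE$ (Bochnak & Łojasiewicz, 1971).

Since $\dot E=-|\dot\theta|^2$, the Cauchy–Schwarz inequality gives

$$|\theta(t)-\theta(t')|^2\le(t-t')E(t')\qquad(t'<t). \tag{2.3}$$

Let $\alpha$ be finite. Applying equation 2.3 on $[t,2t]$ gives $E(t)\ge ct^{-\alpha}$, and fact 3 gives $\frac{d}{dt}(1/E)\ge ct^{\alpha-1}$. Hence $E(t)\asymp t^{-\alpha}$.

For a nonconstant trajectory converging to a point of $\mathcal R_1^*$, we also have the criterion

$$E\le Kr^{2q+2}\ \text{ for all }t\ge t_0\quad\Longrightarrow\quad\alpha\le1+1/q. \tag{2.4}$$

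Indeed, for large $t$ there is $t'\in[t_0,t]$ with $r(t')=2r(t)>0$. Equation 2.3 gives $r(t)^2\le tK(2r(t))^{2q+2}$, so $r(t)\ge ct^{-1/(2q)}$.

The following lemma, proved in appendix A, lets us check the hypothesis at a single time.

**Lemma 1.** *Let $l$ be a positive integer. For almost every $\theta^*\in\mathcal R_1^*$, and then for almost every $K>0$, there is a neighborhood of $\theta^*$ in which $\frac{d}{dt}(E/r^l)<0$ wherever $r>0$ and $E=Kr^l$.*

We call such a $K$ a *barrier*. A trajectory that stays in the neighborhood cannot leave the set $E<Kr^l$.

## 3 Dynamics of Learning

Throughout this section, $\theta^*$ is nonresonant.

**3.1 Moments and the Size of the Gradient.** Put $u_i=J_i-v_0$, $\mu_0=\sum w_i-w_0$, and $\mu_j=\sum w_iu_i^{\otimes j}$ for $j\ge1$. Taylor expansion gives

$$f-f_0=T_0+T_1+T_2+T_3+O(r^4+|s-s_0|^2), \tag{3.1}$$

where $T_0=Dg(s_0)(s-s_0)+\mu_0\phi(v_0)$ and $T_j=D^j\phi(v_0)[\mu_j]/j!$. By (A2),

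$$|s-s_0|+\sum_{j=0}^3|\mu_j|\le C(\sqrt E+r^4). \tag{3.2}$$

Let $\theta\to\theta^*$ with $r^6=O(E)$. The left side of equation 3.2 is then $O(\sqrt E)$, and the remainder in equation 3.1 is $o(\sqrt E)$. We construct tangent vectors $\Delta_j$ with $Df(\theta)\Delta_j=T_j+o(\sqrt E)$.

For $\Delta_0$, change $s$ by $s-s_0$ and $w_1$ by $\mu_0$. For $\Delta_1$, change $J_1$ by $\mu_1/w_1$. Both vectors are $O(\sqrt E)$.

For $\Delta_2$, let $\tilde u_i$ be $u_i$ minus the unweighted mean of the $u_j$. Choose orthonormal axes in which $V=\sum\tilde u_i\tilde u_i^T$ is diagonal, with entries $\nu_p^2$, $\nu_p\ge0$. With $\hat u=\mu_1/\sum w_i$, put

$$\hat\mu=\sum w_i(u_i-\hat u)(u_i-\hat u)^T=\mu_2+O(E).$$

Each $u_i-\hat u$ is a bounded linear combination of the $\tilde u_j$, so $|\hat\mu_{pp'}|\le C\nu_p\nu_{p'}$. Define $G_{pp'}=\hat\mu_{pp'}/(\nu_p^2+\nu_{p'}^2)$, with $0/0=0$, so that $GV+VG=\hat\mu$. Let $\Delta_2$ change each $J_i$ by $G\tilde u_i/w_i$. Then

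$$|\Delta_2|^2\le C\sum_{p,p'}\frac{\hat\mu_{pp'}^2}{\nu_p^2+\nu_{p'}^2}\le C|\hat\mu|\le C\sqrt E.$$

Since $\sum\tilde u_i=0$, we have $Df\Delta_2=\frac12D^2\phi(v_0)[\hat\mu]+O(r^2E^{1/4})$. The last term is $O(E^{7/12})=o(\sqrt E)$.

For $\Delta_3$, change each $J_i$ by $u_i/3$ and subtract $\frac13\Delta_1+\frac23\Delta_2$. This vector is $O(E^{1/6})$.

The sum $\Delta$ of the four vectors satisfies $\nabla E\cdot\Delta=(2+o(1))E$. If $r^6=o(E)$, then $T_3=o(\sqrt E)$ and we can omit $\Delta_3$. We have proved the next lemma.

**Lemma 2.** *Let $\theta$ tend to a nonresonant point. If $r^6=O(E)$, then eventually $|\nabla E|\ge cE^{5/6}$. If $r^6=o(E)$, then eventually $|\nabla E|\ge cE^{3/4}$.*

Along a trajectory, these inequalities give $\alpha\ge3/2$ and $\alpha\ge2$, respectively. If $3/2<\alpha<\infty$, then $r^6=O(t^{-3(\alpha-1)})=o(E)$. Hence *no trajectory has $3/2<\alpha<2$.*

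**3.2 Reduced Equations of Learning.** Let $b\in\mathcal R_1^*$ be near $\theta^*$, with weights $w_i$. The Hessian at $b$ is $Df(b)^*Df(b)$. By (A2), its kernel is the orthogonal sum of the tangent space of $\mathcal R_1^*$ and the space $Z_b$ of displacements $(u_i)$ with $\sum w_iu_i=0$.

We apply the reduction theorem (Shilnikov, Shilnikov, Turaev, & Chua, 1998, section 5.1). It gives a local center manifold $W$ and a submersion $\Pi$ of a neighborhood of $\theta^*$ onto $W$, both of any prescribed finite smoothness. The map $\Pi$ sends trajectories to trajectories, and $\theta(t)-\Pi\theta(t)$ decays exponentially.

All nearby equilibria lie on $W$. The tangent space of $W$ at $b$ is invariant under the Hessian and close to its kernel, so it equals the kernel. Thus $W$ has the parameterization

$$\theta=b+O_bX+h(b,X),\qquad X\in\mathbb R^{(k-1)m}.$$

Here $O_b$ is a smooth family of isometries onto $Z_b$, and $h=O(|X|^2)$ is orthogonal to the kernel.

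On $W$, the gradient is $O(|X|^2)$ and is tangent to $W$. Its component orthogonal to the kernel is therefore $O(|X|^3)$, which gives $Df(b)^*(f-f_0)=O(|X|^3)$. Consequently, up to $O(|X|^3)$, the residual $f-f_0$ is the component of $\frac12D^2\phi(v_0)[\mu_2]$ orthogonal to the range of $Df(b)$, with $\mu_2$ evaluated at $u=O_bX$. Hence

$$E=E_4(b,X)+O(|X|^5)\quad\text{on }W,$$

where $E_4$ is a positive definite quadratic form in $\mu_2$, by (A2). The induced metric is $I+O(|X|)$, so the flow on $W$ is

$$\dot X=-\nabla_XE_4+O(|X|^4),\qquad\dot b=O(|X|^4). \tag{3.3}$$

The initial points that project to $X=0$ form a null set. For all others, $\rho=|X|$ satisfies $|\dot\rho|\le C\rho^3$. So $\rho\ge ct^{-1/2}$ for large $t$, and $\alpha\le2$.

**3.3 Stability Analysis.** Let $k_+$ of the $a_i$ have the sign of $w_0$, and let $k_-=k-k_+$. Consider the form $\sum w_iy_i^2$ on the hyperplane $\sum w_iy_i=0$ of $\mathbb R^k$. With respect to this form, the hyperplane is the orthogonal complement of $(1,\dots,1)$, a vector on which the form equals $w_0$. So $k_+-1$ eigenvalues $\kappa_j$ of the restricted form have the sign of $w_0$, and $k_-$ have the opposite sign. In suitable orthonormal coordinates,

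$$\mu_2=\sum_{j=1}^{k-1}\kappa_jX_jX_j^T,\qquad X_j\in\mathbb R^m.$$

If $k_+=1$ or $k_-=0$, taking the trace gives $E_4\asymp\rho^4$. By equation 3.3, $\rho\asymp t^{-1/2}$ and $b-\theta_\infty=O(1/t)$, so $\alpha=2$.

Otherwise we may assume $\kappa_1>0>\kappa_2$. We claim that every critical point of $E_4(b,\cdot)$ on the unit sphere with $E_4>0$ has a direction of negative curvature. Put $X_\pm=\sqrt{\kappa_1}X_1\pm\sqrt{-\kappa_2}X_2$. The first two terms of $\mu_2$ equal $\frac12(X_+X_-^T+X_-X_+^T)$.

- If $(X_+,X_-)\ne0$, follow the curve $X_\pm(\tau)=e^{\pm\tau}X_\pm$. Along it, $|X|^2$ is a constant plus a nonzero, nonnegative combination of $e^{2\tau}$ and $e^{-2\tau}$.
- If $X_+=X_-=0$, move $X_+$ along a line and keep $X_-=0$.

In both cases $E_4$ is constant and $|X|^2$ has positive second derivative. At a critical point of $E_4/|X|^4$, the first derivative of $|X|^2$ must vanish. The second derivative of $E_4/|X|^4$ is then negative, as claimed.

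Now put $X=\rho\omega$ and divide the vector field 3.3 by $\rho^2$. With $\nabla_\omega$ the gradient on the sphere, we obtain

$$\rho'=-4E_4(b,\omega)\rho+O(\rho^2),\qquad\omega'=-\nabla_\omega E_4+O(\rho),\qquad b'=O(\rho^2). \tag{3.4}$$

This field extends across $\rho=0$ with class $C^2$ if $W$ is taken smooth enough.

Suppose $\alpha=2$. Then $\rho\asymp t^{-1/2}$ and $b-\theta_\infty=O(1/t)$, so $\omega$ converges by fact 1. The new time $\int\rho^2dt$ is unbounded, so the limit is an equilibrium of equation 3.4. At this equilibrium $E_4>0$, since otherwise $\dot\rho=o(\rho^3)$ and $t\rho^2\to\infty$. By the claim, the equilibrium has a positive eigenvalue.

The points converging to equilibria with a positive eigenvalue form a null set. This follows from the center-stable manifold theorem and a countable covering (Shub, 1987, theorem III.7; Lee et al., 2019). The preimage of this set under $\Pi$ is also null. By section 3.1, almost every trajectory therefore has $\alpha\le3/2$.

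Finally, let $k=3$. We claim that $E\ge cr^6$ near $\theta^*$. If not, equation 3.2 gives a nonzero limit $u$ of $(u_i/r)$ with $\sum a_iu_i^{\otimes j}=0$ for $j=1,2,3$. The measure $\sum a_i\delta_{u_i}-w_0\delta_0$ then annihilates all polynomials of degree at most three. But it is nonzero by nonresonance and has at most four atoms, so a product of at most three affine functions isolates one atom. This is a contradiction. Lemma 2 now gives $\alpha\ge3/2$.

These conclusions form our first theorem.

**Theorem 1.** *Let $\theta^*$ be nonresonant. For almost every initial point in a neighborhood of $\theta^*$:*

1. *If $k_+=1$ or $k_-=0$, then $E(t)\asymp t^{-2}$.*
2. *If $k_+\ge2$ and $k_-\ge1$, then $E(t)\asymp t^{-\alpha}$ with $1<\alpha\le3/2$. If moreover $k=3$, then $\alpha=3/2$.*

**Remark 1.** For two units, $k_-=0$ and $k_+=1$ describe the parts $z^2<1$ and $z^2>1$ of the singular line in Wei et al. (2008). The second case of the theorem needs at least three units.

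## 4 Plateau Phenomena Near the Singularity

Let $\theta(0)$ be uniformly distributed in the cube of half-width $\varepsilon$ centered at $\theta^*$. Define the effective number of units and their imbalance by

$$k_*=\frac{|a|^2}{\max_ia_i^2},\qquad\sigma=1+\frac{|w_0|}{|a|}. \tag{4.1}$$

For weights of comparable size and random signs, $k_*$ is of order $k$ and $\sigma$ is of order 1.

Fix an integer $q\ge2$. In this section, $c_0$ and $C_0$ depend only on $m$ and $\dim s$. Other constants may depend on the model, $a$, and $q$, but not on $\varepsilon$, $t$, or the initial point. The symbols $O$ and $o$ refer to $\varepsilon\to0$.

**4.1 Coordinate Transformation.** Write $\zeta=(\theta-\theta^*)/\varepsilon$, with components $\zeta_s$, $\zeta_{w_i}$, and $\xi_i=(J_i-v_0)/\varepsilon$. Let $\langle\cdot\rangle$ denote the average over $\mathcal Q=[-1,1]^m$.

Give the polynomials of degree at most $q$ that vanish at the origin the inner product $\langle\nabla P\cdot\nabla\tilde P\rangle$. Orthonormalize the monomials in order of increasing degree to obtain a basis $P_\gamma$. With $\hat a=a/|a|$, put

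$$Y(\zeta)=\Big(\zeta_s,\ \ k^{-1/2}\sum_i\zeta_{w_i},\ \ \Big(\sum_i\hat a_iP_\gamma(\xi_i)\Big)_\gamma\Big)\in\mathbb R^d. \tag{4.2}$$

The dimension satisfies $c_0q^m\le d\le C_0q^m$. We give the coordinate $\gamma$ the order $\deg P_\gamma$, and all other coordinates the order 1. Let $S$ be the diagonal matrix that multiplies coordinates of order $j$ by $\varepsilon^{j-1}$.

Expand $\phi(v_0+\varepsilon\xi)-\phi(v_0)$ to degree $q$ in the basis $P_\gamma$. The coefficient of a basis element of degree $j$ is $\varepsilon^j(\psi_\gamma+O(\varepsilon))$, where these $\psi_\gamma$ form a basis of the span of the $j$th derivatives of $\phi$ at $v_0$. For bounded $\zeta$, it follows that

$$f-f_0=\varepsilon TS\tilde Y+R+\chi.$$

The terms are as follows.

- $\tilde Y$ is $Y$ with $\hat a_i$ replaced by $w_i/|a|$.
- $T:\mathbb R^d\to L^2(p_0)$ is linear and independent of $\zeta$. By (A2), it tends to an injective map as $\varepsilon\to0$.
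- $R$ and its $\zeta$-derivative are $O(\varepsilon^{q+1})$.
- $\chi=g(s)-g(s_0)-Dg(s_0)(s-s_0)$.

We absorb the part of $R$ in the range of $T$ by putting $y=\tilde Y+\varepsilon^{-1}S^{-1}T^+R$, where $T^+$ is the pseudoinverse. Then $y=Y+O(\varepsilon)$ in the $C^1$ norm, and

$$f-f_0=\varepsilon TSy+R^\perp+\chi,$$

with $R^\perp$ orthogonal to the range of $T$. Let $A=ST^*TS$.

Put $e=\varepsilon|Sy|+\varepsilon^{q+1}$. Since $|s-s_0|\le Ce$, the terms of $E$ that contain $\chi$ are $O(e^3)$, and their $\theta$-gradient is $O(e^2)$. The other terms are $\frac12\varepsilon^2y^TAy+\frac12\|R^\perp\|^2$. Also, $|Sy|^2\le Cy^TAy\le C|Ay|$. Since $\dot\zeta=-\varepsilon^{-2}\nabla_\zeta E$, we get

$$E+\varepsilon^{2q+2}\asymp\varepsilon^2|Sy|^2+\varepsilon^{2q+2}, \tag{4.3}$$

$$\dot\zeta=-DY^TAy+O(\varepsilon|Ay|+\varepsilon^{2q}). \tag{4.4}$$

**4.2 Trajectories from a Random Initial Point.** We first collect some classical polynomial inequalities. Let $P$ have degree at most $q$, with $P(0)=0$ and $\langle|\nabla P|^2\rangle=1$. Expansion in Legendre polynomials gives $|\nabla P|\le q^m$ on $\mathcal Q$. Let $\mathcal Q'=(1+q^{-2})\mathcal Q$. Chebyshev's growth bound along lines through the origin, followed by Markov's derivative inequality in each coordinate, gives

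$$|\nabla P(\xi)|\le3q^m,\qquad|\nabla P(\xi)-\nabla P(\xi')|\le3\sqrt m\,q^{m+2}|\xi-\xi'|\qquad(\xi,\xi'\in\mathcal Q'). \tag{4.5}$$

The $L^2$ Markov inequality and the Poincaré inequality give $c_0q^{-4}\le\operatorname{Var}P\le1$. The orthonormal Legendre polynomials are bounded by $\sqrt2$ at the origin. Evaluating $P-\langle P\rangle$ there gives $\langle P\rangle^2\le C_0q^m$, and hence $\sum_\gamma\langle P_\gamma\rangle^2\le C_0q^m$.

The matrix $DY\,DY^T$ is the identity except for the block with entries $\sum_i\hat a_i^2\nabla P_\gamma(\xi_i)\cdot\nabla P_{\gamma'}(\xi_i)$. At $t=0$ the $\xi_i$ are independent and uniform on $\mathcal Q$, so this block has mean $I$. Using $\sum\hat a_i^4\le1/k_*$ and $|\sum\hat a_i|\le\sigma$, we find at $t=0$ that

$$\mathbb E\|DY\,DY^T-I\|_F^2\le\frac{q^{2m}d}{k_*},\qquad\mathbb E|Y|^2\le C_0\sigma^2q^m. \tag{4.6}$$

For a parameter $\lambda\ge1$, set

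$$B=\lambda\sigma q^{m/2},\qquad L=4\sqrt d\,B,\qquad\delta=108\sqrt m\,q^{m+2}L/\sqrt{k_*}.$$

We assume

$$\lambda\sigma q^{5m/2+2}\le c_0\sqrt{k_*}, \tag{4.7}$$

with $c_0$ so small that $\delta\le1/(2\sqrt d)$. Call an initial point *good* if $|Y|\le B$ and $\|DY\,DY^T-I\|\le\delta/4$ there. By equation 4.6, the probability of not being good is at most $C_0/\lambda^2$.

Start from a good point, and put $t_*=\varepsilon^{1-2q}$. Consider the longest initial subinterval of $[0,t_*]$ on which

$$\int_0^t|Ay|\,dt'\le L,\qquad|\zeta-\zeta(0)|\le3L,\qquad\max_i|\xi_i-\xi_i(0)|\le q^{-2}. \tag{4.8}$$

On this interval, equation 4.5 gives $\|DY(\zeta)-DY(\zeta(0))\|\le\delta/12$, and hence

$$\|DY\,DY^T-I\|\le\delta/2. \tag{4.9}$$

For small $\varepsilon$, equation 4.4 therefore yields

$$\dot y=-Ay+n,\qquad|n|\le\delta|Ay|+C\varepsilon^{2q}. \tag{4.10}$$

The condition number of $A$ diverges as $\varepsilon\to0$, so we need a length bound that does not involve it. Let $\|\cdot\|_1$ be the $\ell^1$ norm in an orthonormal eigenbasis of $A$. For almost all $t$,

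$$\frac d{dt}\|y\|_1\le-\|Ay\|_1+\sqrt d\,|n|\le-\tfrac12|Ay|+C\varepsilon^{2q}.$$

Thus $\int|Ay|\le2\sqrt d\,B+o(1)<L$. Equations 4.4, 4.5, and 4.9 then give

$$|\zeta-\zeta(0)|\le2L+o(1),\qquad|\xi_i-\xi_i(0)|\le3q^mL/\sqrt{k_*}+o(1)<q^{-2}.$$

All three inequalities in equation 4.8 are strict. Therefore equations 4.8 to 4.10 hold on the whole interval $[0,t_*]$.

**4.3 Cascade of Plateaus.** Let $2\le j\le q+1$, and suppose that $E\ge C\varepsilon^{2j}$ at some time $t\le t_*$, with $C$ large. By equation 4.3, $E\asymp\varepsilon^2|Sy|^2$, and $|Sy|$ exceeds a large multiple of $\varepsilon^{j-1}$.

Let $y_<$ be the part of $y$ of order less than $j$. Since $|S(y-y_<)|=O(\varepsilon^{j-1})$, we have

$$y_<^TAy=(TSy_<,TSy)_{L^2}\ge c|Sy|^2,\qquad|y_<|\le\varepsilon^{2-j}|Sy|.$$

So $|Ay|\ge c\varepsilon^{j-2}|Sy|$, which is much larger than $\varepsilon^{2q}$. Equations 4.4 and 4.9 give

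$$\dot E=-\varepsilon^2|\dot\zeta|^2\le-c\varepsilon^{2j-4}E.$$

Define $t_j=C\varepsilon^{4-2j}\log(1/\varepsilon)$ for $j\ge2$, and $t_1=0$. These times are all smaller than $t_*$, and $E(0)=O(\varepsilon^2)$. We conclude that

$$E(t)\le C\varepsilon^{2j}\qquad(t\ge t_j,\ \ 1\le j\le q+1). \tag{4.11}$$

For the lower bounds, choose one coordinate $\gamma$ of each order $j=2,\dots,q$, and suppose that

$$|Y_\gamma(\zeta(0))|\ge2\delta L \tag{4.12}$$

for each of them. We have $|(Ay)_\gamma|\le C\varepsilon^{j-1}|Sy|$. Moreover, $|Sy|\le C\varepsilon^{i-1}$ after time $t_i$, by equations 4.3 and 4.11. Hence

$$\int_0^t|(Ay)_\gamma|\,dt'\le C\sum_{i<j}\varepsilon^{j+i-2}t_{i+1}+C\varepsilon^{2j-2}t=o(1)+C\varepsilon^{2j-2}t.$$

Also, $\int|n|\le\delta L+o(1)$. So $|y_\gamma|\ge\delta L/2$ until time $c\varepsilon^{2-2j}$, and equation 4.3 gives $E\ge c\varepsilon^{2j}$ until then.

It remains to estimate the probability of equation 4.12. The variable $Y_\gamma(\zeta(0))$ has standard deviation at least $c_0q^{-2}$. By the Legendre expansion, each of its independent centered summands is at most $(q+1)^m/\sqrt{k_*}$ times that standard deviation. The Berry–Esseen theorem shows that equation 4.12 fails for some $j$ with probability at most

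$$C_0q\big(q^2\delta L+q^m/\sqrt{k_*}\big)\le C_0\lambda^2\beta^2,\qquad\text{where }\ \beta=\sigma\,(q^{6m+10}/k_*)^{1/4}.$$

Choose $\lambda=\beta^{-1/2}$, so that the total probability of failure is at most $C_0\beta$. If $\beta$ is below a suitable $c_0$, then $\lambda\ge1$ and equation 4.7 holds. Otherwise the bound is trivial. We have reached the next theorem.

**Theorem 2.** *Let $\theta^*\in\mathcal R_1^*$ and $q\ge2$. For all sufficiently small $\varepsilon$, the following holds with probability at least $1-C_0\sigma(q^{6m+10}/k_*)^{1/4}$. For every $j=2,\dots,q$,*

$$c\,\varepsilon^{2j}\le E(t)\le C\varepsilon^{2j}\qquad\text{when}\qquad C\varepsilon^{4-2j}\log(1/\varepsilon)\le t\le c\,\varepsilon^{2-2j}.$$

*Throughout these plateaus, every $J_i$ stays within $\varepsilon/q^2$ of its initial value.*

**Remark 2.** Each plateau is lower than the preceding one by a factor of order $\varepsilon^2$, and longer by a factor of order $\varepsilon^{-2}$. These powers do not depend on the activation function, the input density, or the teacher. No noise is involved, and no output weight has to change sign.

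**4.4 Final Exponent.** At time $t_*$, a trajectory from a good point satisfies $E\le C\varepsilon^{2q+2}$, but its units have not merged. To see this, apply equation 4.9 to the unit polynomial $\frac{\sqrt3}2(\xi^{(1)})^2$, where $\xi^{(1)}$ is the first coordinate. It gives $3\sum\hat a_i^2(\xi_i^{(1)})^2\ge1/2$, so $r\ge\varepsilon/\sqrt6$. Hence

$$E(t_*)\le C_1r(t_*)^{2q+2},$$

with $C_1$ independent of $\varepsilon$ and of the good initial point.

Almost every $\theta^*$ is nonresonant and satisfies lemma 1 for every $l$. For such a point, choose a barrier $K>C_1$ with $l=2q+2$. If $\varepsilon$ is small, the trajectory never leaves the corresponding neighborhood, by section 2.2. Therefore $E<Kr^{2q+2}$ for all $t\ge t_*$, and equation 2.4 applies.

This argument did not use equation 4.12, so we may take the largest $\lambda$ allowed by equation 4.7. If that value is below 1, the resulting bound is trivial. This gives our main theorem.

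**Theorem 3.** *For almost every $\theta^*\in\mathcal R_1^*$, every $q\ge2$, and all sufficiently small $\varepsilon$,*

$$\Pr\Big[\,E(t)\asymp t^{-\alpha}\text{ for some }\alpha\in\big(1,\,1+\tfrac1q\big]\,\Big]\ \ge\ 1-\frac{C_0\,\sigma^2q^{5m+4}}{k_*}. \tag{4.13}$$

As an example, draw $k$ numbers independently and uniformly from $[-1,1]$, and multiply them by a common factor so that they sum to $w_0$. The resulting point $\theta^*$ has a density on $\mathcal R_1^*$. Moreover, $k_*/k\to1/3$ in probability, and $\sigma$ is bounded in probability.

**Corollary 1.** *For these random weights and any $\gamma<1/(5m+4)$,*

$$\lim_{k\to\infty}\ \liminf_{\varepsilon\to0}\ \Pr\big[\,1<\alpha\le1+k^{-\gamma}\,\big]=1.$$

**4.5 Exceptional Trajectories Near the Elimination Singularity.** We now show that the probability in equation 4.13 need not be 1. Let $m=1$. We may assume $w_0>0$, after changing all signs if necessary. Take weights $a^0=(0,a_2^0,\dots,a_k^0)$ with sum $w_0$, whose last $k-1$ entries are nonzero and of both signs. Let $W_+>W_->0$ be the totals of their positive and negative parts.

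Consider the constraints

$$\sum_{i\ge2}a_i^0p_i=0,\qquad\sum_{i\ge2}a_i^0p_i^2=-1.$$

They have a solution $p^*$ that equals $p_+=-c/W_+$ on the positive weights and $p_-=-c/W_-$ on the negative weights, for a suitable $c>0$. Since $p_-<p_+$, the constraints are regular at $p^*$.

Let $P'(p)=3(p-p_+)(p-p_-)$. Then $P$ has a strict local minimum at $p_+$ and a strict local maximum at $p_-$. On the constraint set, $\sum a_i^0p_i^3$ differs from $\sum a_i^0P(p_i)$ by a constant, so it has a strict local minimum at $p^*$. Fix a small closed ball $Z$ about $p^*$ in which this minimum is unique.

Let $a$ be near $a^0$, with $a_1>0$. For $u_1>0$, write $u_i=\sqrt{a_1}\,p_iu_1$ for $i\ge2$. The cone $\mathcal C=\{\sum a_iu_i=\sum a_iu_i^2=0\}$ is then given by $\sum_{i\ge2}a_ip_i=-\sqrt{a_1}$ and $\sum_{i\ge2}a_ip_i^2=-1$. For $p\in Z$,

$$F(u):=\frac{\sum a_iu_i^3}{|u|^3}=a_1\Big(1+\sqrt{a_1}\sum_{i\ge2}a_ip_i^3+O(a_1)\Big).$$

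Thus $F>0$ for $p\in Z$ when $a$ is close enough to $a^0$. By regularity and compactness, there is also a unit vector $\omega\in\mathcal C$, with $p$ in the interior of $Z$, at which $F$ is smaller than its infimum over the part of $\mathcal C$ with $p\in\partial Z$.

Let $\Gamma>0$ be half the squared distance from $\phi'''(v_0)/6$ to the span of $\phi(v_0),\phi'(v_0),\phi''(v_0)$ and the range of $Dg(s_0)$. Suppose $\theta\to\theta^*$ with $E/r^6$ bounded. Equations 3.1 and 3.2 show that $|u|/r\to1$, that $u/|u|$ approaches $\mathcal C$, and that

$$E/r^6\ge\Gamma F(u)^2+o(1). \tag{4.14}$$

The value $\Gamma F(\omega)^2$ is attained in the limit. Indeed, the coordinates of $\omega$ are not all equal. The implicit function theorem therefore lets us set $s-s_0,\mu_0,\mu_1,\mu_2$ to any prescribed multiples of $\rho^3$, with $u=\rho(\omega+O(\rho))$. We choose the multiples that realize the distance defining $\Gamma$.

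For almost every $a$, the point $\theta^*$ is nonresonant, and lemma 1 with $l=6$ gives a barrier $K$ slightly above $\Gamma F(\omega)^2$. The open set

$$\{E<Kr^6,\ \ u_1>0,\ \ p\in\operatorname{int}Z\}$$

has $\theta^*$ in its closure. A trajectory starting in it close to $\theta^*$ cannot leave. The barrier prevents $E=Kr^6$, equation 4.14 prevents $p\in\partial Z$, and $|u|\ge r/2>0$ prevents $u_1=0$. Equation 4.14 also gives $E\asymp r^6$ along the trajectory. By equation 2.4 and lemma 2, $\alpha=3/2$.

**Theorem 4.** *Let $m=1$, and let $a^0$ be as above. For almost every $\theta^*\in\mathcal R_1^*$ with weights near $a^0$ and $a_1w_0>0$, every neighborhood of $\theta^*$ contains a nonempty open set of initial points from which $E(t)\asymp t^{-3/2}$.*

**Remark 3.** The weights $a^0$ can have arbitrarily large $k_*$ and bounded $\sigma$. Theorems 3 and 4 then apply together, and different exponents occur with positive probability arbitrarily near the same point. The bound $3/2$ in theorem 1 is thus optimal for every $k_+\ge2$ and $k_-\ge1$.

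## 5 Conclusion

The $t^{-2}$ law of two overlapping units depends on a definite quadratic form, and a third unit can make that form indefinite. With many units of balanced signs, learning typically removes the moments of the initial displacement in order of degree, with one plateau for each degree. Only afterward do the units merge, at a rate close to $1/t$ in the error.

The analysis is local and concerns the averaged equation. The admissible $\varepsilon$ depends on the weights, and lemma 1 gives no explicit value for it. We do not claim that the power $5m+4$ is sharp. The true growth of $1/(\alpha-1)$ with $k$ for a typical trajectory remains open, as does the case of strongly unbalanced signs.

## Appendix A: Proof of Lemma 1

Write points as $b+r\omega$, where $b$ lies in a compact ball of $\mathcal R_1^*$, $0<r\le r_0$, and $\omega$ is a unit normal vector. By (A1), all sets and functions below are definable in the o-minimal structure of globally subanalytic sets. We use four standard properties (van den Dries & Miller, 1996).

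- A definable subset of $\mathbb R$ is a finite union of points and intervals.
- Elements can be chosen definably from a definable family of nonempty sets.
- The functions of one variable in a definable family are piecewise $C^1$ and monotone, with a uniformly bounded number of pieces.
- A definable function is continuous almost everywhere.

Call $r$ *bad* for $(b,K)$ if at some point $b+r\omega$ we have $E=Kr^l$ and $\frac d{dt}(E/r^l)\ge0$. Since $\dot r=-\omega\cdot\nabla E$, the latter condition reads $|\nabla E|^2\le(lE/r)\,\omega\cdot\nabla E$. It implies

$$|\nabla E|\le lE/r. \tag{A.1}$$

Let $\varrho(b,K)$ be the infimum of the bad $r$, or $r_0$ if there are none. The lemma holds at every $(b,K)$ where $\varrho$ is positive and continuous. By Fubini's theorem, it suffices to show that $\{K:\varrho(b,K)=0\}$ is null for each $b$.

If $\varrho(b,K)=0$, then all small $r$ are bad, and we can choose a definable witness $\omega(r)$. Each component of $r\omega'(r)$ has a limit in $[-\infty,\infty]$ as $r\to0$. That limit is zero because $\omega$ is bounded. Differentiating $E(b+r\omega(r))=Kr^l$ and using equation A.1 gives $\omega\cdot\nabla E=(l+o(1))E/r$. By equation A.1 again, the component $\nabla^\perp E$ orthogonal to $\omega$ is $o(E/r)$.

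For $\tau>0$, let $\mathcal T_\tau(r)$ be the set of positive values of $E/r^l$ at points $b+r\omega$ where $|\nabla^\perp E|\le\tau E/r$. We have shown that every $K$ with $\varrho(b,K)=0$ belongs to $\mathcal T_\tau(r)$ for all small $r$.

Choose a witness $\omega$ definably as a function of $\tau$, $r$, and $K\in\mathcal T_\tau(r)$. Differentiating in $K$ gives, except at finitely many points,

$$\frac1K=\frac{r\,\nabla E\cdot\partial_K\omega}{E}\le\tau|\partial_K\omega|.$$

The components of $\omega$ are bounded and have uniformly few monotone pieces. Hence $\int_{\mathcal T_\tau(r)}dK/K\le C\tau$, with $C$ independent of $\tau$ and $r$. By Fatou's lemma, the set $\{K:\varrho(b,K)=0\}$ has $dK/K$-measure at most $C\tau$. Letting $\tau\to0$ completes the proof.

## Appendix B: Verification of the Assumptions

For RBF networks, take $\phi(x,J)=\exp(-|x-J|^2/2\varsigma^2)$ with fixed $\varsigma$, any input density, and $\Omega=\mathbb R^m$. For MLPs, take $\phi(x,J)=\psi(J^Tx)$ with $\psi=\tanh$ or $\psi(u)=\sqrt{2/\pi}\int_0^ue^{-t^2/2}dt$. The input density should have bounded support; for the second $\psi$, it may also be gaussian. Let $\Omega$ be an open half-space with the origin on its boundary. Nonzero teacher vectors can be placed in such a half-space by sign changes.

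In each case, $\phi$ extends holomorphically in $J$ to a complex neighborhood of any real point, with a square integrable bound. This gives (A1).

A linear relation violating (A2) is a nonzero distribution $\Lambda$ with finite support in $\Omega$ such that $\Lambda(\phi(x,\cdot))=0$ on a set of $x$ of positive measure. By analyticity, this holds for all $x$.

For RBF networks, the Fourier transform in $x$ gives $\hat\Lambda=0$. For MLPs, all odd Taylor coefficients of $\psi$ are nonzero, so expansion at $x=0$ shows that $\Lambda$ annihilates every odd polynomial. Since $\Omega\cap(-\Omega)=\emptyset$, odd polynomials interpolate arbitrary finite jets at finitely many points of $\Omega$. In both cases $\Lambda=0$, which proves (A2).
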